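# The Number of Exits Determines the Regret of Hierarchy-Based Meta-Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the latent hierarchy model of Chua, Lei and Lee (2021), tasks share their dynamics except at $K$ state-action pairs called exits. Their guarantees need coverage, separation and reachability conditions to find the exits, and their downstream regret bound has a linear term. We remove both the conditions and the linear term. With returns normalized to $[0,1]$, a learner that knows neither the exits nor any dynamics achieves average regret $\tilde O(\sqrt{Kn}+K^2)$ per task of $n$ episodes, once there are polynomially many arbitrary tasks. A learner that knows the hierarchy achieves $\tilde O(\sqrt{Kn})$, which is minimax optimal up to logarithms for every $n$ and extends to continuous state spaces. Both rates depend only logarithmically on the horizon and on the numbers of states and entrances. In the tabular case, both algorithms run in polynomial time.

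## 1 Introduction

Hierarchical reinforcement learning promises that an agent who has mastered the parts of an environment only needs to learn how they are connected. Chua et al. (2021) give this promise a precise form in meta-RL. States are grouped into clusters whose interior dynamics are shared by all tasks, and only the $K$ exits change. The natural hope is that a new task should cost no more than a $K$-armed bandit, however large the clusters are and however long the episodes last.

Their results stop short of this in two ways. First, finding the exits requires that each be reachable, be important to some task, and change by a known margin. Second, their meta-test regret over $N$ episodes, with per-step rewards in $[0,1]$, is
$$\sqrt{H^2H_{\rm eff}WLMN}+N\epsilon_{\rm subopt}.$$
Here $H$ is the horizon, $H_{\rm eff}$ counts the exits used in an episode, $W$ is the cluster width, $L$ counts entrances and $M$ counts exits per cluster. The second term is the cost of committing to subgoals, and it is small only for nearly deterministic clusters.

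We show that the hope is correct. Our contributions are:

1. **Hierarchy discovery without diversity.** For any sequence of tasks that differ on $K$ unknown pairs, we give a learner whose average regret per task approaches $\tilde O(\sqrt{Kn}+K^2)$. This is optimal up to logarithms when $n\ge K^3$, even against learners that are given the hierarchy (Theorem 2).

2. **Optimal regret on downstream tasks.** Given the hierarchy, the minimax regret is $\tilde\Theta(\min\{N,\sqrt{KN}\})$, with no lower-order term and no hierarchical suboptimality. The result covers continuous states, equivalent clusters and multi-task learning (Theorem 3 and Corollary 4).

3. **An estimator that planning cannot overfit.** Both results rest on an estimator that answers adaptively chosen Bellman backups almost as accurately as if they had been fixed in advance (Theorem 1).

## 2 Related Work

The closest work is Chua et al. (2021). Fruit and Lazaric (2017) and Jonsson et al. (2026) analyze learning with given options or subproblems. Asadi et al. (2019) and Wen et al. (2020) exploit known equivalences, with polynomial dependence on the number of successors and on the diameter or horizon. The known-hierarchy problem is also a linear mixture MDP of dimension about $KL$, for which the rate of Zhou and Gu (2022) is $\tilde O(KL\sqrt N+K^2L^2)$. For flat MDPs, the horizon-free bounds of Zhang et al. (2021) and Zhou et al. (2026) have additive terms of at least $S^2A$. Chen (2026) shows that logarithmic factors cannot all be removed.

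Jiang (2018) and Qu et al. (2024) study a single target that differs from a source on unknown pairs. Azizi et al. (2022) and Duong et al. (2024) avoid task diversity in bandits by exploring on random tasks. Our random audits at several scales follow Auer et al. (2019) and Wei and Luo (2021). Those works restart a learner when they detect a change, whereas we must locate the changed pair. Bonuses proportional to inverse counts appear in Lee and Oh (2025), and doubling batches in Zhang et al. (2024).

Our estimator builds on multiplicative weights for query answering (Hardt and Rothblum, 2010) and on description-length arguments for holdout reuse (Dwork et al., 2015). For accuracy $\alpha$ and many queries, the privacy-based analysis of Bassily et al. (2016) needs order $\alpha^{-3}$ samples, while we need the rate $\alpha^{-2}$. Lyu and Talwar (2024) show that $\alpha^{-3}$ is necessary if answers must also be accurate on the sample. Our answers need not be.

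## 3 Notation

A task is an MDP $(\mathcal S,\mathcal A,\mathbb P,r,H)$ with start state $s_0$ and finitely many actions. We write $S=|\mathcal S|$ and $A=|\mathcal A|$. Rewards are known and nonnegative, and the return $R=\sum_{h<H}r(s_h,a_h)$ is at most $1$ almost surely under every policy. To compare with per-step rewards in $[0,1]$, multiply our bounds by $H$.

Let $V^\pi=\mathbb E^\pi R$ and $V^*=\sup_\pi V^\pi$. If episode $n$ uses $\pi_n$, then $\mathrm{gap}_n=V^*-V^{\pi_n}$ in that episode's task, and $\mathrm{Regret}(N)=\sum_{n\le N}\mathrm{gap}_n$. We write $\mu(f)=\int f\,d\mu$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms.

## 4 Setting

We keep only one feature of the definition of Chua et al., so our results apply to every family satisfying theirs.

**Definition 1 (Latent hierarchy).** Tabular tasks have a latent hierarchy with $K$ exits if their transition kernels agree outside a set $\mathrm{Ext}$ of $K\ge1$ state-action pairs.

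When the hierarchy is known, we allow a more general model.

**Definition 2 (Known hierarchy).** There are $K$ exit *types*. Type $k$ has an outcome space $\mathcal Z_k$, an unknown law $\mu_k$, and a known probability measure $\lambda_k$ with $\mu_k\le L\lambda_k$. Each task has a measurable state space and at most $X$ exits, which are disjoint sets of state-action pairs. Exit $x$ has a known type $k(x)$ and a known kernel $P_x$. Using it draws and reveals a fresh $z\sim\mu_{k(x)}$, and the next state is drawn from $P_x(\cdot\mid z)$. All other transitions are known.

**Example.** In the gated four-room environment with known rooms, each exit is its own type and $z$ is the entrance reached. Taking $\lambda_k$ uniform makes $L$ the number of entrances. In a continuous maze, $L$ can instead bound the density of the landing position.

**Query model.** The learner plays $N$ episodes from the start state. The task for each episode is fixed in advance, and its index and known parts are revealed when the episode begins. All episodes count toward regret.

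## 5 Meta-Training Analysis

### 5.1 Reusing Samples Across Bellman Backups

We cannot afford to learn the law of an exit, so we estimate only the expectations that planning needs. These depend on earlier estimates made from the same data.

To see the danger, take one type that is uniform on a huge set. At a hub, the agent can pay a small fee to draw $z$. It may then return to the hub, or enter a room that draws repeatedly and pays if $z$ recurs. In the empirical model every drawn outcome has a fair chance of recurring, so one fee looks worthwhile. In the true model each outcome is new, and the empirical plan returns and pays again, order $H$ times.

We therefore ask for the following guarantee. A finite measure $b$ *certifies* $G:\mathcal Z\to[-1,1]$ for $\mu$ with tolerance $\varepsilon$ if
$$\mu(G)\le b(G+G^2)+\varepsilon. \tag{1}$$
Applied to shifts and rescalings of a value function, (1) gives Bernstein-type accuracy.

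Consider finitely many *blocks*. Each has an unknown law $\mu$, a known probability measure $\lambda$ with $\mu\le L\lambda$, and a size $m$. The sizes sum to at most $\bar m$. Set $I=\lceil\log_2(8\bar m)\rceil$. For each block the estimator holds $I$ samples of $m$ draws from $\mu$, all independent. A caller makes at most $Q$ calls, each naming a block and at most $Q$ functions. Calls may depend on earlier answers and on a seed independent of the samples.

**Theorem 1.** There is an estimator that, with probability at least $1-\delta$, answers every call with a measure certifying all of its functions with tolerance $\sigma/m$, where
$$\sigma=O\big(I^3\ln(2L\bar m)\ln(QI/\delta)\big).$$
For finite outcome spaces it uses polynomially many arithmetic operations.

The estimator arranges the samples in levels and corrects each level using the next. A level needs correction only to the extent that information about it has leaked. As a result, the number of corrections halves from level to level, and the top level needs none.

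### 5.2 Algorithm Outline

The learner keeps a list $E$ of discovered exits. It relearns these in each task using Theorem 1, pools the data for all other pairs across tasks, and plans optimistically. Occasionally it *audits*: it places a bonus on one random pair, plays the resulting policy for a while, and tests the fresh transitions against the pooled ones.

One might expect this to fail when a good route passes through several undiscovered exits, because guessing them all is exponentially unlikely. Lemma 10 shows that one at a time is enough. If each single-exit bonus is inflated by a factor of order $K$, the average value of the $K$ resulting plans is at least $V^*$. Appendix B gives the full algorithm.

### 5.3 Meta-Training Guarantee

**Theorem 2.** Suppose $T$ tasks with a latent hierarchy arrive one after another, with arbitrary lengths summing to $N$. The learner knows $K$, $T$ and $N$, but nothing about the transitions or $\mathrm{Ext}$. There is a polynomial-time algorithm with
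$$\mathbb E\,\mathrm{Regret}(N)=\tilde O\Big(\sqrt{KTN}+K^2T+\sqrt{(S+K^3)SAN}+KS^2A\Big).$$

If each task has $n$ episodes and $T\ge(S+K^3)SA/K$, the average regret per task is $\tilde O(\sqrt{Kn}+K^2)$. Exits may be nearly unreachable, change by arbitrarily little, or change in only one task. The learner need not find them all.

## 6 Meta-Test Analysis

### 6.1 Meta-Test Regret Guarantee

The meta-test learner assigns each exit an optimistic value and acts optimally for those values inside the clusters. It may change which exit it heads for after any transition, so it incurs no hierarchical suboptimality.

**Theorem 3.** In the setting of Definition 2, let $\iota=\ln(2KXHN/\delta)$. There is an algorithm such that, with probability at least $1-\delta$,
$$\sum_{n\le N}\mathrm{gap}_n^2\lesssim K\iota^7(\iota+\ln L).$$
In particular $\mathrm{Regret}(N)=\tilde O(\sqrt{KN})$, and for every $\epsilon>0$ at most $\tilde O(K/\epsilon^2)$ episodes are more than $\epsilon$-suboptimal. For finite spaces the algorithm runs in polynomial time.

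Unknown interiors are covered by treating their pairs as further types.

**Corollary 4.** Consider $T$ tabular tasks whose exit set is known and whose transitions are all unknown.

(a) Under any fixed interleaving of the tasks, regret $\tilde O(\sqrt{(SA+KT)N})$ is achievable. If known cluster equivalences leave only $D$ inequivalent interior pairs, then $D$ replaces $SA$.

(b) If the tasks are i.i.d. and have $n$ episodes each, meta-training on fewer than $T$ of them gives expected meta-test regret $\tilde O(\sqrt{(K+SA/T)n})$.

### 6.2 Optimality

**Proposition 5.** Let $K,A\ge2$, $S\ge2K+1$ and $H\ge2\log_2(2K)$. For $T$ tasks of $n$ episodes each, every learner has worst-case expected regret $\Omega(T\min\{n,\sqrt{Kn}\})$, even if it knows the exits and the interior dynamics.

Thus the number of exits sets the worst-case statistical cost of a task. Fewer entrances, narrower clusters and a shorter high-level horizon can improve it by at most logarithmic factors.

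## 7 Conclusion

We have determined the minimax regret under a known hierarchy up to logarithms. For $n\ge K^3$, the same per-task rate is reached when the hierarchy must be discovered from arbitrary tasks. We do not claim that the last three terms in Theorem 2 are tight, and we do not know whether $\ln L$ can be removed from Theorem 3. Our learners plan in the full model, so the computational benefit of fixed options remains a separate question.

## A Technical Lemmas

### A.1 Proof of Theorem 1

**The estimator.** Set
$$\gamma=\frac1{\bar m},\quad t_0=2\ln(2L\bar m),\quad \theta=\frac1{4It_0},\quad \alpha=\frac4\theta\ln\frac{6(I+1)^2Q^2}{\delta},$$
and let $q=11(I+1)$ and $\sigma=q(I+1)\alpha$. Define $u(t)=e^{\min(t,1/I)}$ and $\Psi(t)=\int_0^tu$.

In each block, let $\hat\mu_1,\dots,\hat\mu_I$ be the empirical measures and let $\hat\mu_0=0$. Keep functions $F_0,\dots,F_I$, initially zero, and write
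$$b_i=u(F_i)\hat\mu_i+\gamma e^{F_i}\lambda,\qquad w_i=\prod_{l>i}u(F_l)\le e.$$
For a submitted function $G$, put $g=G/q$ and $g_i=w_i\,(g+11(I-i)g^2)$. Say that $G$ *passes level $i$* if
$$\hat\mu_{i+1}(g_i)\le b_i(e^{g_i}-1)+\alpha/m. \tag{2}$$

On a call, process $i=I-1,\dots,0$ in that order. While some submitted function fails level $i$, take the first such function and *update* $F_i\leftarrow F_i+g_i$. Updates do not affect the tests at higher levels. Finally, answer
$$b=\gamma\sum_{i=0}^Iw_ie^{F_i}\lambda .$$
Abort if the total number of updates reaches $8\bar m$, which gives the running time. The answers depend on the samples only through which updates were made.

We analyze an *ideal* estimator that sets $\hat\mu_{I+1}=\mu$ and begins each call at level $I$. We will show that with probability $1-\delta$ it never aborts and never updates level $I$. On that event it coincides with the real estimator.

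**Step 1: Passing every level implies (1).** We have $|g_i|\le2w_i|g|\le1$, and hence $g_i^2\le11w_ig^2$. Using $e^t-1\le t+t^2$ for $|t|\le1$,
$$e^{g_i}-1\le w_i\,(g+11(I-i+1)g^2).$$
Substituting into (2) gives
$$\hat\mu_{i+1}(g_i)\le\hat\mu_i(g_{i-1})+\gamma\lambda\big(w_ie^{F_i}(g+qg^2)\big)+\alpha/m,$$
where the first term on the right is zero for $i=0$. Since $g_I=g$, summing over $i$ yields $\mu(g)\le b(g+qg^2)+(I+1)\alpha/m$. Multiplying by $q$ gives (1).

**Step 2: Updates raise a potential.** In each block define
$$\Phi_i(F)=\hat\mu_{i+1}(F)-\hat\mu_i(\Psi(F))-\gamma\lambda(e^F-1),$$
so that $\Phi_i(0)=0$. Because $\ln u$ is $1$-Lipschitz, $\Psi(t+t')-\Psi(t)\le u(t)(e^{t'}-1)$ for all real $t,t'$. Therefore
$$\Phi_i(F_i+g_i)-\Phi_i(F_i)\ge\hat\mu_{i+1}(g_i)-b_i(e^{g_i}-1).$$
Each update at level $i$ thus raises $m\Phi_i(F_i)$ by more than $\alpha$.

**Step 3: The potential of a fixed function is small.** We claim that for every real $t$,
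$$\phi(t):=e^{\theta t}+e^{-\theta\Psi(t)}-2\le\theta\gamma e^t/L. \tag{3}$$
We have $\phi(0)=0$, and $\phi'(t)$ has the sign of $\theta(t+\Psi(t))-\min(t,1/I)$.

- For $t<0$ this expression is nonnegative, because $\Psi(t)\ge t$ and $2\theta\le1$.
- For $0\le t\le t_0$ it is nonpositive, because $\Psi(t)\le3t$ and $4\theta t\le\min(t,1/I)$.

Hence $\phi\le0$ on $(-\infty,t_0]$. For $t>t_0$, convexity gives
$$\phi(t)\le e^{\theta t}-1\le2\theta e^{t/2}\le2\theta e^{t-t_0/2}=\theta\gamma e^t/L,$$
which proves (3).

Fix a bounded $F$ and $1\le i\le I$. Independence of the samples, Jensen's inequality when $i=I$, and $\ln t\le t-1$ give
$$\tfrac1m\ln\mathbb Ee^{\theta m\Phi_i(F)}\le\mu(\phi(F))-\theta\gamma\lambda(e^F)+\theta\gamma\le\theta\gamma.$$
The last step uses (3) and $\mu\le L\lambda$. For $i=0$, the bound $e^{\theta t}-1\le1+\theta\gamma e^t/L$ gives $1+\theta\gamma$ on the right instead. Now fix one function per block and multiply over the blocks:
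$$\mathbb E\exp\Big(\theta\sum_{\rm blocks}m\Phi_i(F)\Big)\le\exp\big(1+\bar m\,\mathbf 1\{i=0\}\big). \tag{4}$$

**Step 4: Counting updates.** Let $k_i$ be the total number of updates at level $i$, and let $M_i=\sum_{l\ge i}k_l$, with $M_{-1}=M_0$. The *record* for level $i$ lists, in order, the updates at levels $i-1$ and above. An update is specified by its call, the position of its function and its level. There are therefore at most $((I+1)Q^2)^M$ records of length $M$.

Condition on the seed and on samples $1,\dots,i-1$ of every block. Given a record, we can replay the whole interaction. Tests at levels up to $i-2$ use only the conditioned samples, and the record supplies all other updates. Each candidate record thus determines bounded final functions $F_i$ without using samples $i$ or $i+1$. For an inconsistent record, take these functions to be zero.

By (4) and Markov's inequality, a fixed record of length $M$ satisfies
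$$\theta\sum_{\rm blocks}m\Phi_i(F_i)\le\theta\alpha M/4+\bar m\,\mathbf 1\{i=0\}$$
except with probability $e^{1-\theta\alpha M/4}$. Summing over levels, lengths $M\ge1$ and records, the failure probability is at most
$$e(I+1)\sum_{M\ge1}\Big(\frac{\delta}{6(I+1)}\Big)^M\le\delta.$$

Apply this to the true records and use Step 2 and $\theta\alpha\ge1$. We obtain
$$k_i\le M_{i-1}/4\quad(i\ge1),\qquad k_0\le\bar m+M_0/4.$$
These inequalities also hold trivially for empty records.

Starting from $M_{I+1}=0$, downward induction gives $M_i=k_i+M_{i+1}\le M_{i-1}/4+M_i/2$, so $M_i\le M_{i-1}/2$ for $i\ge1$. Then $M_0\le\bar m+3M_0/4$, so $M_0\le4\bar m$ and there is no abort. Finally $M_I\le4\bar m\,2^{-I}<1$. ∎

### A.2 From Certificates to Backups

From now on $\bar m=2^{14}KNH$. For $f:\mathcal Z\to[0,1]$, let $\mathcal G(f)$ consist of the functions $\pm\eta(f-\zeta)$ and $-(f-\zeta)^2/2$. Here $\eta\in\{1,\frac12,\dots,2^{-I}\}$, and $\zeta$ ranges over the multiples of $2^{-I}$ in $[0,1]$. Given $b$ and $\varepsilon\ge2^{-I}$, define
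$$U^\eta(f)=\Big(\min_\zeta\big[\zeta+b(f-\zeta)+\eta\,b((f-\zeta)^2)\big]+\varepsilon/\eta\Big)_+ .$$

**Lemma 6.** If $b$ certifies $\mathcal G(f)$ with tolerance $\varepsilon+\kappa$, where $\kappa\ge0$, then
$$\mu(f)-\kappa/\eta\le U^\eta(f)\le\mu(f)+4\eta\,\mathrm{Var}_\mu(f)+14(\varepsilon+\kappa)/\eta.$$
Moreover, $U^{\eta'}(f)\le U^\eta(f)+\varepsilon/\eta'$ whenever $\eta'\le\eta$.

*Proof.* Write $f_\zeta=f-\zeta$ and $\varepsilon'=\varepsilon+\kappa$. The functions $\pm\eta f_\zeta$ give
$$|b(f_\zeta)-\mu(f_\zeta)|\le\eta\,b(f_\zeta^2)+\varepsilon'/\eta,$$
which proves the lower bound. The function $-f_\zeta^2/2$ gives $b(f_\zeta^2)\le2\mu(f_\zeta^2)+4\varepsilon'$. For the $\zeta$ nearest to $\mu(f)$ we have $\mu(f_\zeta^2)\le\mathrm{Var}_\mu(f)+\varepsilon$. Hence
$$U^\eta(f)\le\mu(f)+4\eta\,\mathrm{Var}_\mu(f)+12\eta\varepsilon'+2\varepsilon'/\eta.$$
The last claim follows from the definition. ∎

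By rescaling, the same inequalities hold for $V\in[0,\Lambda]$ with the backup $\Lambda U^{\eta\Lambda}(V/\Lambda)$, provided $\eta\Lambda$ is in the grid.

### A.3 Collecting Samples Online

Let $J=\lfloor\log_2NH\rfloor$ and $\ell=\ln(4K(J+1)(I+1)/\delta)$. After its policy is chosen, each episode receives an independent uniform *label* in $\{0,\dots,I\}$. The audit episodes of Appendix B are the only exception and have no label. Stream $(k,i)$ lists the outcomes of type $k$ seen in episodes with label $i$.

Each type has a *stage* $j$, initially $0$, and tolerance $\varepsilon_k=\sigma2^{-j}$.

- In stage $0$, calls are answered with $b=0$, which satisfies (1) because $\sigma\ge1$.
- In stage $j\ge1$, calls go to a block of size $2^j$. Its $i$-th sample consists of entries $2^j+1,\dots,2^{j+1}$ of stream $(k,i)$.
- An episode that uses the type $c$ times has *score* $\min(1,c2^{-j})$. The stage advances once its label-$0$ episodes have total score at least $5\ell+16$.

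Stages never exceed $J$, so the block sizes sum to at most $\bar m$. We run Theorem 1 with failure probability $\delta/2$. Let $\varepsilon_h$ be the tolerance of the type used at step $h$, or zero if none is used, and set
$$\xi_n=\mathbb E^{\pi_n}\min\Big(1,\sum_h\varepsilon_h\Big).$$

**Lemma 7.** Suppose that calls and policies are determined by the answers so far, past trajectories with label $0$ or no label, and independent randomness. With probability at least $1-\delta$, all samples are available when needed, all answers satisfy (1) with tolerance $\varepsilon_k$, and the labelled episodes satisfy
$$\sum_n\xi_n\lesssim K\sigma(J+1)I\ell.$$

*Proof.* Let $Y_n\in[0,1]$ be adapted, with conditional means $p_n$. Then $\exp\sum(Y_n-2p_n)$ and $\exp\sum(p_n/2-Y_n)$ are supermartingales. By Ville's inequality, except with probability $2e^{-\ell}$, all partial sums obey
$$\tfrac12\sum p_n-\ell\le\sum Y_n\le2\sum p_n+\ell.$$

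Apply this to the scores of each type, stage and label. For a fixed type and stage, the sum $P$ of conditional means is the same for all labels. When the stage advances, $P\ge2\ell+8$, so every label has score at least $4$. Every stream then has the $2^{j+2}$ entries needed for the next block.

The label-$0$ score never exceeds $5\ell+17$, so $P\le12\ell+34$. Since $\xi_n$ is at most $\sigma$ times the sum of the expected scores over types, the bound on $\sum\xi_n$ follows.

For accuracy, draw the streams with labels $1,\dots,I$ in advance as i.i.d. sequences, and put all other randomness in the seed. A caller can reproduce the learner's calls by simulating only the episodes with label $0$ or no label. Theorem 1 applies to this caller, and its interaction equals the learner's as long as samples are available. ∎

### A.4 Comparing Planned and Actual Values

Fix a policy, and let $\mathbb E_h$ and $\mathrm{Var}_h$ condition on the trajectory through $(s_h,a_h)$. Write $r_h=r(s_h,a_h)$. Let $v_h\in[0,\Lambda]$ and $c_h,e_h\ge0$ be adapted, where $\Lambda\ge1$, $v_0$ is deterministic and $v_H=c_H=0$.

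**Lemma 8.** Suppose $\eta\le1/(64\Lambda)$ and $v_h\le r_h+c_h+\mathbb E_hv_{h+1}+4\eta\mathrm{Var}_h(v_{h+1})$ for all $h<H$. Then
$$v_0\le\mathbb ER+32\eta+5\,\mathbb E\min\Big(\Lambda,\sum_hc_h\Big).$$

*Proof.* Let $Y=\min(\Lambda,\sum_hc_h)$ and $Z_h=v_h+\sum_{l<h}(r_l+c_l)$. Let $\tau$ be the first $h$ with $\sum_{l\le h}c_l>\Lambda$, or $H$ if there is none. Then $Z_\tau\le R+2Y\le3\Lambda$.

Put $\vartheta=16\eta$. Since $e^t\ge1+t+t^2/3$ for $t\ge-1$,
$$\mathbb E_he^{\vartheta(v_{h+1}-\mathbb E_hv_{h+1})}\ge1+\tfrac13\vartheta^2\mathrm{Var}_h(v_{h+1})\ge e^{\vartheta^2\mathrm{Var}_h(v_{h+1})/4}.$$
So $e^{\vartheta Z_h}$ is a submartingale. As $\vartheta Z_\tau\le1$,
$$v_0\le\vartheta^{-1}\ln\mathbb Ee^{\vartheta Z_\tau}\le\mathbb EZ_\tau+\vartheta\,\mathbb EZ_\tau^2.$$
The claim follows from $Z_\tau^2\le2+8\Lambda Y$. ∎

**Lemma 9.** Suppose $v_h\ge\min(\Lambda,\ r_h+c_h+(\mathbb E_hv_{h+1}-e_h)_+)$ for all $h<H$. Then every stopping time $\tau\le H$ satisfies
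$$v_0\ge\mathbb E\min\Big(\Lambda,\sum_{h<\tau}r_h+\sum_{h\le\tau}c_h\Big)-\mathbb E\sum_{h<\tau}e_h.$$

*Proof.* We prove the corresponding statement from time $h$, on the event $\{\tau\ge h\}$, by backward induction. On $\{\tau=h\}$ it says $v_h\ge\min(\Lambda,c_h)$, which holds. On $\{\tau>h\}$, substitute the statement for $h+1$ into the hypothesis. Move the error terms outside using $\min(\Lambda,t-e)\ge\min(\Lambda,t)-e$ for $e\ge0$. Then apply Jensen's inequality to the concave function $\min(\Lambda,\cdot)$. ∎

## B Meta-Training Proofs

### B.1 Algorithm

**Parameters.** Let $\iota=\ln(2SAHN)$ and $d=KT+(S+K^3)SA$. We may assume $N\ge d$, since otherwise the regret is at most $N\le\sqrt{dN}$.

Let $\Delta_0$ be the largest power of two not exceeding $\sqrt{d/N}$. The *scales* are $\Delta\in\{\Delta_0,2\Delta_0,\dots,1\}$. Let $\Lambda$ be the least power of two greater than $2K$, and set
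$$\eta_\Delta=\min(\Delta,2^{-14}/\Lambda),\qquad \eta_0=\eta_{\Delta_0},\qquad B_\Delta=C_1K\iota/\eta_\Delta.$$
The absolute constants $C_0$ (used below) and $C_1$ are chosen sufficiently large, in that order.

**Estimates.** The list $E$ starts empty. Whenever a task begins or $E$ grows, start a fresh copy of the scheme in A.3, with one type for each pair in $E$, uniform reference measures and $\delta=1/(4N^2)$.

For $y=(s,a)\notin E$, let $b_y$ be the empirical law of its $n_y$ transitions in all label-$0$ episodes so far, across all tasks. If $n_y=0$, take any probability measure. Set $\varepsilon_y=C_0S\iota/\max(n_y,1)$.

**Planning.** The routine $\mathrm{Plan}(\Lambda',\eta,c)$ sets $V_H=0$ and
$$V_h(s)=\min\Big(\Lambda',\ \max_a\big[r(s,a)+c(s,a)+\Lambda'U_{s,a}^{\eta\Lambda'}(V_{h+1}/\Lambda')\big]\Big).$$
For a pair in $E$, the backup uses a call on $\mathcal G(V_{h+1}/\Lambda')$. For any other pair it uses $(b_y,\varepsilon_y)$.

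**Rounds.** The learner repeats the following steps.

1. For every scale $\Delta$, pair $x$ and power of two $\beta\in[\Delta_0/(2H),\Lambda]$, compute
$$V^\Delta=\mathrm{Plan}(256\Lambda,\eta_\Delta,140\varepsilon/\eta_\Delta),\qquad V^{\Delta,x,\beta}=\mathrm{Plan}(\Lambda,\eta_\Delta,\beta\mathbf 1_x).$$
Let $\mathcal G$ be the union of the lists $\mathcal G(V_{h+1}/\Lambda')$ over all these plans and steps.

2. Let $v^\circ=\max_\Delta(V_0^\Delta(s_0)-32\eta_\Delta)$ and $v=\min(1,v^\circ)$. Let $\pi^\circ$ be greedy for the maximizing plan. Let $\Pi_\Delta$ consist of $\pi^\circ$ and the greedy policies of all $V^{\Delta,x,\beta}$, so that $|\Pi_\Delta|\lesssim SA\iota$.

3. Choose an audit at scale $\Delta$ with probability $\Delta_0/B_\Delta$. With the remaining probability, which is at least $1/2$, play one labelled episode of $\pi^\circ$.

**Audits.** An audit draws $\pi$ uniformly from $\Pi_\Delta$ and plays it repeatedly. Let $\nu_y$ be the empirical law of the $m_y$ transitions from $y$ seen during this audit. After each episode, look for a visited $y\notin E$ and a $G\in\mathcal G$ with
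$$\nu_y(G+G^2/2)>b_y(G+G^2)+\varepsilon_y+C_0\iota/m_y. \tag{5}$$
If there is one, add $y$ to $E$ and stop. The audit also stops when the task ends, after $\lfloor B_\Delta/\Delta\rfloor$ episodes, or when the sum of $v-R$ over its episodes exceeds $2B_\Delta$.

### B.2 Good Rounds

Let $\mu_y$ be the transition law of $y$ in the current task. Fix $G$ and $c\in[0,1]$, and let $\nu$ be the empirical law of $m$ draws from $\mu$. Bernstein's inequality gives, with probability at least $1-2e^{-t}$,
$$|(\nu-\mu)(G+cG^2)|\le\mu(G^2)/4+10t/m. \tag{6}$$

For $y\notin\mathrm{Ext}$ the pooled transitions are i.i.d. Take a union bound over these pairs, all counts and a $1/(NH)$-net of $[-1,1]^{\mathcal S}$. With probability at least $1-1/(4N)$, at all times,
$$\mu_y(G+3G^2/4)\le b_y(G+G^2)+\varepsilon_y\quad\text{for all }G\text{ and }y\notin\mathrm{Ext}. \tag{7}$$

The family $\mathcal G$ has polynomial size and is fixed before an audit. By (6) with $c=1/2$ and (7), no pair outside $\mathrm{Ext}$ ever satisfies (5), except with a further probability $1/(4N)$.

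Call a round *good* if, up to the end of its planning, (7) has held, $E\subseteq\mathrm{Ext}$, all samples were available and all answers satisfied (1). Lemma 7 applies to each copy of the scheme, because pooling uses only label $0$. Hence all rounds are good with probability at least $1-1/N$.

In a good round, set $\kappa_y=0$ for $y\in E$, and otherwise
$$\kappa_y=\max_{G\in\mathcal G}\big(\mu_y(G)-b_y(G+G^2)-\varepsilon_y\big)_+ .$$
Then $\kappa$ is supported on $\mathrm{Ext}\setminus E$, and Lemma 6 applies to every backup. For $c\ge0$ write
$$\langle c\rangle_\pi=\mathbb E^\pi\min\Big(\Lambda,\sum_hc(s_h,a_h)\Big).$$
This quantity is monotone and subadditive in $c$, and $\langle tc\rangle_\pi\le t\langle c\rangle_\pi$ for $t\ge1$.

Let $\xi=\mathbb E^{\pi^\circ}\min(1,\sum_h\varepsilon_{s_h,a_h})$, and define the *error* of the round by
$$\mathrm{err}=(V^*-v)_++\big(v-V^{\pi^\circ}-2560\,\xi/\eta_0\big)_+ .$$

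### B.3 A Large Error Exposes an Exit

**Lemma 10.** Fix a good round and a scale $\Delta$. Write $\eta=\eta_\Delta$ and $g(\pi)=\Delta+(v^\circ-V^\pi)_+$. If $\mathrm{err}>136\Delta$, then there are $\pi\in\Pi_\Delta$ and $y\in\mathrm{Ext}\setminus E$ with
$$\langle\kappa_y\mathbf 1_y/\eta\rangle_\pi>\frac{g(\pi)}{2560K}. \tag{8}$$

*Proof.* Suppose that (8) always fails, and put $\rho=1/2560$. By subadditivity, $\langle\kappa/\eta\rangle_\pi\le\rho g(\pi)$ for every $\pi\in\Pi_\Delta$. Below, a plan's name also denotes its value at $s_0$ at time $0$.

*Step 1: The planned value is not too high.* Let $\eta'$ be the parameter of the plan defining $\pi^\circ$. Apply Lemmas 6 and 8 with parameter $\max(\eta,\eta')$ and cost $155\varepsilon/\eta_0+14\kappa/\eta$. Since the definition of $v^\circ$ subtracts $32\eta'$,
$$v^\circ-V^{\pi^\circ}\le32\eta+1280\langle\varepsilon/\eta_0\rangle_{\pi^\circ}+1280\langle\kappa/\eta\rangle_{\pi^\circ}.$$
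The middle term is at most $1280\,\xi/\eta_0$, because $\Lambda\eta_0\le1$. The last term is at most $g(\pi^\circ)/2$. Rearranging gives
$$v-V^{\pi^\circ}\le65\Delta+2560\,\xi/\eta_0. \tag{9}$$

*Step 2: No single-exit plan is much higher.* For $x\in\mathrm{Ext}$, let $\beta_x$ be the least grid value that is at least $\min(\Lambda,2K\kappa_x/\eta)$. Let $\pi$ be greedy for $V^{\Delta,x,\beta_x}$, and write $g=g(\pi)$ and $z=v^\circ-V^\pi$.

Since $\beta_x\le4K\kappa_x/\eta+\Delta/H$, we have $\langle\beta_x\mathbf 1_x\rangle_\pi\le4\rho g+\Delta$. Lemmas 6 and 8 give
$$V^{\Delta,x,\beta_x}\le V^\pi+37\Delta+90\rho g+70\langle\varepsilon/\eta\rangle_\pi. \tag{10}$$

Next apply Lemma 9 to $V^\Delta$ along $\pi$, with errors $\kappa/\eta$. Stop at the first step where the cumulative error exceeds $\Lambda$. The probability of stopping before $H$ is at most $\langle\kappa/\eta\rangle_\pi/\Lambda$, and doing so loses at most $256\Lambda$. Therefore
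$$v^\circ+32\eta\ge V^\Delta\ge V^\pi+140\langle\varepsilon/\eta\rangle_\pi-257\langle\kappa/\eta\rangle_\pi,$$
which implies
$$0\le140\langle\varepsilon/\eta\rangle_\pi\le z+32\Delta+257\rho g. \tag{11}$$

Combining (10) and (11),
$$V^{\Delta,x,\beta_x}-v^\circ\le-z/2+53\Delta+219\rho g.$$
If $z\ge0$, the right side is at most $54\Delta$. If $z<0$, then $g=\Delta$, and (11) gives $-z\le33\Delta$. In both cases,
$$V^{\Delta,x,\beta_x}\le v^\circ+71\Delta. \tag{12}$$

*Step 3: The single-exit plans are optimistic on average.* Follow an optimal policy. Let $Y=\min(1,\sum_h\kappa_{s_h,a_h}/\eta)$. Let $\tau$ be the first step where the cumulative sum of $\kappa/\eta$ exceeds $1$, or $H$ if there is none. Let $N_x$ count the visits to $x$ up to and including step $\tau$.

Both $\Pr(\tau<H)$ and the expected error before $\tau$ are at most $\mathbb EY$. Since $\Lambda\ge2K+1$ and $R\le1$, Lemma 9 gives
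$$V^{\Delta,x,\beta_x}\ge V^*-2\,\mathbb EY+\mathbb E\min(2K,\beta_xN_x).$$
By the choice of $\beta_x$,
$$\sum_{x\in\mathrm{Ext}}\min(2K,\beta_xN_x)\ge2K\sum_{x\in\mathrm{Ext}}\min(1,\kappa_xN_x/\eta)\ge2KY.$$
The average of $V^{\Delta,x,\beta_x}$ over the $K$ exits is therefore at least $V^*$. With (12) and $V^*\le1$, this gives $V^*-v\le71\Delta$. Adding (9) yields $\mathrm{err}\le136\Delta$. ∎

**Lemma 11.** Suppose an audit at scale $\Delta$ draws a policy satisfying (8), and at least $B_\Delta/\Delta$ episodes remain in the task. Then it adds a pair to $E$ with probability at least $1/2$.

*Proof.* Put $g'=\Delta+(v-V^\pi)_+\le\min(2,g(\pi))$, and consider $m=\lfloor B_\Delta/g'\rfloor$ independent episodes of $\pi$.

The partial sums of $v-R$ have means at most $B_\Delta$. By Kolmogorov's inequality, one of them exceeds $2B_\Delta$ with probability at most $m/(4B_\Delta^2)\le1/8$.

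Let $N_y$ be the number of visits to $y$ in one episode. By (8) and $\Lambda\eta_\Delta\le1$,
$$m\,\mathbb E\min(1,\kappa_yN_y)\ge\frac{B_\Delta}{2g'}\cdot\frac{\eta_\Delta g'}{2560K}=\frac{C_1\iota}{5120}.$$
For large $C_1$, Chebyshev's inequality shows that $\kappa_ym_y>2C_0\iota$ after these episodes, with probability at least $7/8$.

Let $G$ attain $\kappa_y$. By (6) and a union bound over counts, $\nu_y(G+G^2/2)\ge\mu_y(G)-C_0\iota/m_y$ with probability at least $7/8$. On these three events, either the audit has already added a pair or (5) holds after $m$ episodes. ∎

### B.4 Proof of Theorem 2

Rounds that are not good contribute at most $1$ to the expected regret. All sums below run over good rounds.

**Regret of a round.** A labelled episode has regret at most $\mathrm{err}+2560\,\xi/\eta_0$. By optional stopping and the audit's stopping rule, an audit has expected regret at most $3B_\Delta+(B_\Delta/\Delta)\,\mathrm{err}$. Since $\sum_\Delta\Delta_0/\Delta\le2$,
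$$\mathbb E\,\mathrm{Regret}(N)\lesssim1+N\Delta_0\iota+\mathbb E\sum\mathrm{err}+\eta_0^{-1}\,\mathbb E\sum\xi. \tag{13}$$

**Bounding the uncertainty.** Each round plays a labelled episode with probability at least $1/2$, so it suffices to sum $\xi$ over those episodes. By Lemma 7, listed pairs contribute $\tilde O(K)$ for each of at most $T+K$ copies of the scheme.

For a pooled pair, a label-$0$ episode with $c$ visits satisfies
$$\min\Big(1,\frac c{\max(n_y,1)}\Big)\le2\log_2\frac{1+n_y+c}{1+n_y}.$$
These terms telescope to $O(\iota)$. Label $0$ has probability $1/(I+1)$, so each pooled pair contributes $\tilde O(S)$ in expectation. Hence
$$\mathbb E\sum\xi=\tilde O\big(K(T+K)+S^2A\big). \tag{14}$$

**Bounding the errors.** Rounds with $\mathrm{err}\le136\Delta_0$ contribute $O(N\Delta_0)$. Assign each other round the scale with $136\Delta<\mathrm{err}\le272\Delta$. Note that $B_\Delta\lesssim K\iota/\Delta+K^2\iota$.

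Suppose first that at least $B_\Delta/\Delta$ episodes remain in the task. By Lemmas 10 and 11, the round adds a pair with conditional probability at least
$$\frac{\Delta_0}{2B_\Delta|\Pi_\Delta|}\gtrsim\frac{\Delta_0\,\mathrm{err}}{K^2SA\iota^2}.$$
At most $K+1$ good rounds add a pair. The expected total error of these rounds is therefore $\tilde O(K^3SA/\Delta_0)$.

In a task of length $n_t$, at most $\min(n_t,B_\Delta/\Delta)$ rounds of scale $\Delta$ start with fewer episodes remaining. Their total error is
$$\lesssim\min(n_t\Delta,B_\Delta)\lesssim\sqrt{K\iota n_t}+K^2\iota.$$
Summing over scales and tasks gives $\tilde O(\sqrt{KTN}+K^2T)$.

**Concluding.** Substitute these bounds and (14) into (13), and use $1/\eta_0\lesssim1/\Delta_0+K$:
$$\mathbb E\,\mathrm{Regret}(N)=\tilde O\big(N\Delta_0+d/\Delta_0+K^2T+K^3+KS^2A\big).$$
The first two terms are $O(\sqrt{dN})$, and $K^3\le d\le\sqrt{dN}$. ∎

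## C Meta-Test Proofs

### C.1 Proof of Theorem 3

Use the scheme of A.3. Before each episode, set $\tilde V_H=0$ and compute
$$\tilde V_h(s)=\min\Big(1,\ \max_a\big[r(s,a)+\tilde U_h(s,a)\big]\Big).$$
Away from the exits, $\tilde U_h=\mathbb P\tilde V_{h+1}$. On exit $x$, make a call on $\mathcal G(f)$ with $f=P_x\tilde V_{h+1}$, and set $\tilde U_h=\min_\eta U^\eta(f)$. Play the greedy policy.

There are at most $NHX$ calls, each of polynomial size, so $\sigma\lesssim\iota^4(\iota+\ln L)$. The tasks are fixed in advance, so Lemma 7 applies. We work on its event.

Lemmas 6 and 9, with $c=e=0$ and $\tau=H$, give $\tilde V_0(s_0)\ge V^*$. At an exit, $\mathrm{Var}_\mu(P_x\tilde V_{h+1})$ is at most the conditional variance of $\tilde V_{h+1}(s_{h+1})$. Lemmas 6 and 8 therefore give
$$\mathrm{gap}_n\le32\eta+70\,\xi_n/\eta$$
for every power of two $\eta\in[2^{-I},2^{-6}]$. Taking $\eta$ nearest to $\sqrt{\xi_n}$ yields $\mathrm{gap}_n^2\lesssim\xi_n+4^{-I}$. By Lemma 7,
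$$\sum_n\mathrm{gap}_n^2\lesssim K\sigma\iota^3\lesssim K\iota^7(\iota+\ln L).$$
The regret bound follows from the Cauchy–Schwarz inequality. ∎

### C.2 Proof of Corollary 4

For (a), treat every pair as an exit in the sense of Definition 2. Use one type for each interior pair, and one for each combination of a task and a true exit. Outcomes are next states and reference measures are uniform, so $L=S$ and there are at most $SA+KT$ types. Equivalent interior pairs can share a type, with $P_x$ applying the known relabelling of successors. Theorem 3 gives the claim.

For (b), draw $t$ uniformly from $\{1,\dots,T\}$, train on $t-1$ tasks, and treat the meta-test task as the $t$-th. Its expected regret is $1/T$ times the expected regret on $T$ i.i.d. tasks. Apply (a) conditionally on those tasks, with $N=Tn$ and $\delta=1/N$. ∎

### C.3 Proof of Proposition 5

Take a known complete binary tree with $K'=2^{\lfloor\log_2K\rfloor}$ leaves. Each leaf has one exit, which leads to an absorbing winning or losing state. Its other actions lead to the losing state. The winning state pays $1/H$ per step, so winning gives a fixed return of at least $1/2$. Each episode is then at best one pull of a $K'$-armed Bernoulli bandit.

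Auer et al. (2002, Appendix A) give a distribution over such bandits under which every learner has expected regret $\Omega(\min\{n,\sqrt{K'n}\})$ over $n$ pulls. Draw the tasks independently from this distribution. Data from other tasks are then independent of the current bandit, so the lower bounds add over the $T$ tasks. ∎
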